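\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}
\title{Superposed User Caches and Performance Limits in Multi-layer Networks with Arbitrary File Popularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider coded caching in a tree of arbitrary depth, in which a server reaches $K$ users through layers of helpers. The users have caches of equal size, the helpers have none, and the requests are i.i.d.\ with an arbitrary known popularity. Links in different layers then call for different cache contents. We show that coding across files removes most of this conflict. For sufficiently large files, one centralized linear scheme keeps the expected rate of every link below $128$ times the optimum of that link plus $16\log_2K+68$. Its main tool lets one cache act as any one of many virtual caches without dividing its memory. Three converses, each for an explicit family of networks, delimit this result. First, any constant multiplicative factor requires an additive term of order $\log K$. Second, a placement that is uncoded, or codes only within files, loses a factor $\Omega(\log K/\log\log K)$, even if an additive term $K^{1-\epsilon}$ is allowed for a fixed $\epsilon>0$. This order is tight, and it shows that the gain of coded placement is unbounded. Third, if the caches are placed at the last layer of helpers instead of at the users, every scheme loses a factor $\Omega(\log K/\log\log K)$.
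\end{abstract}

\section{Introduction}

Video traffic is a major source of network congestion, and caching near the users is a standard way to relieve it. Maddah-Ali and Niesen showed that caches also serve as side information, so that one coded message can be useful to many users with different requests \cite{MN14,MN15}. On one shared link, their scheme is within a constant factor of the optimal worst-case rate, although it stores uncoded bits only.

Real delivery networks have several layers, and a placement that suits one layer may be poor for another. Karamchandani \emph{et al.} \cite{KNMD} proved that this tension is mild in a two-layer network with worst-case requests. One scheme brings both layers within a multiplicative factor $60$ and an additive term $16$ of their separate optima. Zhang \emph{et al.} \cite{Zhang} observed that a helper need not recover what its users already store, and reduced these constants to $48$ and $4$. Both schemes divide the memory of each user between two subsystems.

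Dividing the memory in two costs a constant, but dividing it among many layers does not. The difficulty appears as soon as files differ in popularity. For a link that serves $u$ users with caches of $M$ files, the right files to cache are those of popularity at least about $1/(uM)$ \cite{ZLW}. Links near the users therefore want the memory concentrated on a few files, while links near the server want it spread over many. This raises the question of whether a guarantee of the kind in \cite{KNMD,Zhang} can hold for arbitrary depth and popularity, and with which multiplicative and additive terms.

\subsection{Main contributions}

We answer this question for trees with equal user caches and no helper caches, under i.i.d.\ requests. Let $R_v$ be the expected rate of node $v$, and let $R_v^*$ be its infimum over all schemes.

\begin{itemize}
\item We develop a \emph{superposed caching scheme}. A user stores a combination of any number of virtual caches, each as large as its whole memory. After the requests are known, it can use any one of them (Lemma~\ref{lem:sup}).

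\item For every tree, popularity and cache size, we obtain one scheme with
\[
R_v\le 128R_v^*+16\log_2K+68\qquad\text{for all }v
\]
(Theorem~\ref{thm:main}). No constant factor is possible on all networks with an additive term $o(\log K)$, even for nonlinear schemes (Theorem~\ref{thm:add}). The same two theorems place the worst-case ratio $\max_vR_v/(R_v^*+1)$ of the best scheme between $\Omega(\log\log K/\log\log\log K)$ and $O(\log\log K)$.

\item We prove that coding across files is necessary. Without it, that worst-case ratio is $\Theta(\log K/\log\log K)$, and an additive term $K^{1-\epsilon}$ does not help (Theorem~\ref{thm:unc}). The loss is already unbounded for a Zipf popularity on a regular tree.

\item We prove that the guarantee does not extend to helper caches. When the last layer of helpers holds the caches, there are networks on which every scheme loses a factor $\Omega(\log K/\log\log K)$ (Theorem~\ref{thm:help}).
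\end{itemize}

These results concern fundamental limits. The placement is centralized, the file size is exponential in a polynomial of the numbers of users and files, and the constants are not optimized.

\subsection{Related works}

Trees with caches at the leaves were treated in \cite[Sec.~V-A]{MN15}. For worst-case requests, one uncoded placement is order-optimal on all links there. Two-layer schemes after \cite{KNMD,Zhang} include \cite{WWCC,KWC}, and \cite{PRR} uses coded placement.

Nonuniform popularity has been studied mainly on one shared link. The file grouping of \cite{NM17} has a logarithmic gap. Order-optimality was shown for Zipf laws in \cite{JTLC}, and for all popularities, up to an additive constant, in \cite{ZLW}. The best guarantee on trees that we can derive from these works combines grouping with the forwarding rule of \cite{MN15}, and we record it as Theorem~\ref{thm:unc}(b). Hachem \emph{et al.} \cite{HKD17,HKD15} found that private and shared caches need different strategies on one link. Theorems~\ref{thm:main} and~\ref{thm:help} show a related contrast across layers.

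Coding across files in the placement appears in \cite{MN14,CFL}. On one link with worst-case requests, it gains at most a factor of about two \cite{YMA}. Our scheme makes a user retrieve a linear function of a virtual cache. Cache-aided retrieval of general linear functions was posed in \cite{WSJTC}. Yao and Jafar \cite{YJ} showed by asymptotic interference alignment that, for generic side information and demands, its cost stops growing with the number of users. We need an exact code for specific functions, whose messages can be shortened on the way down the tree, and we use a different construction.

\section{System Model}

The network is a rooted tree. The root is the server, the $K\ge2$ leaves are the users, and the other nodes are helpers. The server and the helpers are called \emph{transmitters}. Each transmitter $v$ has an error-free broadcast link to its children. Let $\cU_v$ be the set of users below $v$, and let $K_v=|\cU_v|$. Users have height $0$, and the number of layers is the height of the root. We write $[n]=\{1,\dots,n\}$, and $\log$ has base $2$.

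The server holds $N$ independent uniform files $W_1,\dots,W_N$ of $F$ bits, where a scheme may choose $F$. In the placement phase, user $k$ stores a function $Z_k$ of the files with at most $MF$ bits. Helpers store nothing, except in Section~\ref{sec:help}.

In the delivery phase, each user $k$ independently requests file $d_k=n$ with probability $p_n$, where $p_1\ge\dots\ge p_N$. The popularity is known at placement, and the request vector $d$ is known to all nodes at delivery. Transmitter $v$ sends a message of $R_v(d)F$ bits. The server computes its message from the files, and a helper computes its message from that of its parent. User $k$ must recover $W_{d_k}$ from $Z_k$ and the message of its parent. The \emph{rate} of $v$ is $R_v=\EE R_v(d)$.

We use deterministic zero-error schemes. Our converses apply finitely many entropy inequalities on a fixed network. By Fano's inequality and conditioning on the random seed, they also hold in the limit for randomized schemes with vanishing error.

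Let $\tau(n)=\sum_{n'>n}p_{n'}$, and define
\begin{equation}\label{eq:lambda}
\Lambda_t(u)=\sum_{n=1}^N\min\Big\{up_n,\frac1t\Big\}.
\end{equation}
If $n^*$ is the number of files with $up_n\ge1/t$, then
\begin{equation}\label{eq:split}
\Lambda_t(u)=n^*/t+u\,\tau(n^*).
\end{equation}
Finally, put $t_0=16\max\{1,\lfloor M\rfloor\}$, so that $t_0\ge8M$, and put $\lambda_v=\Lambda_{t_0}(K_v)$.

\section{Superposed caching scheme: many virtual caches in one memory}

This section gives the coding tool. We state what it achieves, and then prove the statement by describing the placement and the delivery.

\subsection{Principle and results of the superposed caching scheme}

Fix an integer $m\ge1$. A virtual cache has the size of $m$ files and covers an initial part of the library. Many users may have access to it, but only one of them may use it in a given delivery.

\begin{definition}
A \emph{virtual cache system} consists of a finite set $\cA$ of virtual caches, an integer \emph{reach} $\rho_a\ge0$ for each $a\in\cA$, and an access set $\cA_k\subseteq\cA$ for each user $k$. An \emph{assignment} for $d$ is a set $\cS$ of users with an injective map $k\mapsto a(k)$ on $\cS$, such that $a(k)\in\cA_k$ and $d_k\le\rho_{a(k)}$. We write $\cA(v)=\bigcup_{k\in\cU_v}\cA_k$.
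\end{definition}

\begin{lemma}\label{lem:sup}
Fix a virtual cache system, and give the transmitters integer thresholds $n_v\ge0$ that do not increase from parent to child. There is a binary linear placement of $m$ files per user with the following property. For every $d$ and every assignment for $d$, the users in $\cS$ can be served while each transmitter $v$ sends at most
\begin{equation}\label{eq:sup}
2\lceil n_v/m\rceil+2\,\big|\{a\in\cA(v):\rho_a>n_v\}\big|
\end{equation}
symbols of $F$ bits. Moreover, any set of transmitters that is closed under taking descendants may use the \emph{individual mode} instead, in which $v$ sends $|\cS\cap\cU_v|$ symbols.
\end{lemma}

\begin{remark}[Comparison with memory sharing in \cite{KNMD,Zhang}]
The memory in Lemma~\ref{lem:sup} does not depend on $|\cA_k|$. For example, take two layers. Give each user a private virtual cache of reach $n_1$, and give the users of each helper one common virtual cache of reach $N\gg n_1$. Suppose that at most one user per helper requests a file beyond $n_1$. Then each helper sends $2\lceil n_1/m\rceil+2$ symbols, and the server sends $2\lceil N/m\rceil$. The factor $2$ in \eqref{eq:sup} stays the same when more layers are added, whereas the cost of memory sharing grows with the number of parts.
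\end{remark}

\subsection{Placement and delivery of the superposed caching scheme}

\subsubsection{Symbols and operators}
Arrange the files in $m$ rows by setting $W_{f,i}=W_{(i-1)m+f}$ for $f\in[m]$ and $i\ge1$, with $W_n=0$ for $n>N$. Let $r_a=\lceil\rho_a/m\rceil$. Introduce the variables
\[
\cX=\{x_{a,i}:a\in\cA,\ i\in[r_a]\},\qquad
\mathcal Y=\{y_{k,a,x}:k\in[K],\ a\in\cA_k,\ x\in\cX\}.
\]
A symbol is a polynomial over $\mathbb F_2$ in these variables, taken modulo the square of every variable. It has $F=2^{|\cX|+|\mathcal Y|}$ coefficients, and we regard each file as one symbol.

Each variable $z$ gives two linear maps on symbols. The first is multiplication by $z$. The second, $\partial_z$, deletes $z$ from a square-free monomial that contains it and sends all other monomials to zero. Multiplications commute with each other, and so do the maps $\partial_z$. Checking on monomials gives
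\begin{equation}\label{eq:ccr}
\partial_z\,z'=z'\,\partial_z+\mathbf 1\{z=z'\}.
\end{equation}
Here and below, products denote compositions of linear maps.

\subsubsection{Placement at users}
The content of virtual cache $a$ is
\[
V_{a,f}=\sum_{i\le r_a}x_{a,i}W_{f,i},\qquad f\in[m].
\]
No node stores it separately. User $k$ stores the $m$ symbols
\begin{equation}\label{eq:Z}
Z_{k,f}=\sum_{a\in\cA_k}T_{k,a}V_{a,f},\qquad f\in[m],\qquad\text{where}\quad
T_{k,a}=\sum_{x\in\cX}y_{k,a,x}\,\partial_x .
\end{equation}

\subsubsection{Delivery from the server and the helpers}
For $k\in\cS$, write $d_k=(i_k-1)m+f_k$ with $f_k\in[m]$. Then $i_k\le r_{a(k)}$. For each row $f$, define
\[
\cX_f=\{x_{a(k),i_k}:k\in\cS,\ f_k=f\},\qquad
D_f=\sum_{x\in\cX_f}\partial_x,\qquad
E_f=\sum_{k\in\cS}\sum_{x\in\cX_f}\partial_{y_{k,a(k),x}}.
\]
The messages are made of the symbols
\[
P_i=\sum_fD_fW_{f,i},\qquad Q_i=\sum_fE_fW_{f,i},\qquad
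P[a]=\sum_{i\le r_a}x_{a,i}P_i,\qquad Q[a]=\sum_{i\le r_a}x_{a,i}Q_i .
\]
Transmitter $v$ sends $P_i,Q_i$ for $i\le\lceil n_v/m\rceil$. It also sends $P[a],Q[a]$ for each $a\in\cA(v)$ with $\rho_a>n_v$. This gives the count \eqref{eq:sup}.

If $\rho_a\le n_v$, then $r_a\le\lceil n_v/m\rceil$. Hence the message of $v$ determines $P[a]$ and $Q[a]$ for \emph{all} $a\in\cA(v)$. A child helper $w$ has $n_w\le n_v$ and $\cA(w)\subseteq\cA(v)$, so it can form its own message. It does so without decoding any file.

\subsubsection{Decoding at users}
Let $k\in\cS$. From \eqref{eq:ccr} and the injectivity of the assignment,
\begin{align}
E_fT_{k,a}&=T_{k,a}E_f+\mathbf 1\{a=a(k)\}\,D_f,\label{eq:c1}\\
D_f\,x_{a(k),i}&=x_{a(k),i}\,D_f+\mathbf 1\{(f,i)=(f_k,i_k)\}.\label{eq:c2}
\end{align}
Since $E_f$ commutes with every $x\in\cX$, we have $\sum_fE_fV_{a,f}=Q[a]$. Applying \eqref{eq:c1} and then \eqref{eq:c2} to \eqref{eq:Z} gives
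\[
\sum_fE_fZ_{k,f}
=\sum_{a\in\cA_k}T_{k,a}Q[a]+\sum_fD_fV_{a(k),f}
=\underbrace{\sum_{a\in\cA_k}T_{k,a}Q[a]+P[a(k)]}_{Y_k}+\,W_{d_k}.
\]
User $k$ computes the left side from its cache and $Y_k$ from the message of its parent, and so obtains $W_{d_k}$.

In the individual mode, $v$ sends $Y_k$ for each $k\in\cS\cap\cU_v$. These symbols are determined by the message of its parent in either mode. This proves Lemma~\ref{lem:sup}.

\section{Superposed caching in multi-layer networks}

We first recall the uncoded placement that serves as a benchmark. We then choose a virtual cache system that works for every tree and popularity, and determine its performance limit.

\subsection{The forwarding scheme in \cite{MN15}}\label{sec:B}

We use the following result of \cite{MN15}; it is scheme B in \cite{KNMD,Zhang}. Suppose that each user devotes memory $M'>0$ to a set of $N'$ files. There is an uncoded placement under which any requests for these files, at most one per user, are served as follows. A transmitter with $u$ requesting users below it sends at most
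\begin{equation}\label{eq:B}
\min\{u,\ N'/M'\}
\end{equation}
files' worth of bits. Caching the first $n$ files in this way and sending all other requested files uncoded gives
\begin{equation}\label{eq:prefix}
R_v\le n/M+K_v\,\tau(n).
\end{equation}
The best $n$ depends on $K_v$, which is the source of the tension.

\subsection{Dyadic caching scheme}

\subsubsection{Basic principle and results}
Requests for rare files are sparse. A virtual cache of long reach can therefore be shared by many neighboring users, and by \eqref{eq:sup} it costs their link only two symbols.

Number the users in depth-first order, so that every $\cU_v$ is an interval. Let $J=\lceil\log K\rceil$. For $0\le h\le J$, divide $[2^J]$ into consecutive intervals of length $2^h$, called \emph{$h$-blocks}. Define the quantiles
\[
\nu_g=\min\{n\ge0:\tau(n)\le2^{-g}\},\qquad g\ge0,
\]
so that $0=\nu_0\le\nu_1\le\cdots$. Each $h$-block owns four virtual caches of reach $\nu_{h+1}$, which are accessible to the users in that block.

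A request with $\nu_h<d_k\le\nu_{h+1}$ \emph{enters} the $h$-block that contains $k$. The blocks are processed in order of increasing $h$. Each block assigns its four virtual caches to as many waiting requests as possible, and passes the rest to the $(h+1)$-block that contains it. Since the reaches do not decrease with $h$, this is a valid assignment. Requests left over by the $J$-block, and requests for files beyond $\nu_{J+1}$, are sent uncoded along their paths.

\begin{lemma}\label{lem:rate}
With memory $m\ge1$ and suitable thresholds, the dyadic caching scheme achieves
\[
R_v\le32\Lambda_{16m}(K_v)+16\log K+36\qquad\text{for all }v.
\]
\end{lemma}

The proof is in Appendix~\ref{app:up}.

\subsubsection{Performance limit}

\begin{definition}
The \emph{rate region} $\mathcal R$ is the closure of the set of vectors that dominate the rate vector $(R_v)_v$ of some scheme. The \emph{separate optimum} $R_v^*$ is the infimum of $R_v$ over all schemes.
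\end{definition}

The following lower bound holds for every scheme. We state it for a subset of the files because Section~\ref{sec:unc} needs that form.

\begin{lemma}\label{lem:low}
Let $v$ be a transmitter and let $\cN\subseteq[N]$. Suppose that the average of $H(Z_k\mid W_{[N]\setminus\cN})$ over $k\in\cU_v$ is at most $\mu F$. Then, for every positive integer $t\ge8\mu$,
\[
R_v\ge\frac14\Big(\sum_{n\in\cN}\min\{K_vp_n,1/t\}-1\Big).
\]
\end{lemma}

The proof is in Appendix~\ref{app:low}. We can now state the main result.

\begin{theorem}\label{thm:main}
Consider any tree with user caches of size $M\ge0$ and no helper caches, and any popularity.
\begin{enumerate}
\item[(a)] The rate region satisfies
\[
\{R_v\ge32\lambda_v+16\log K+36\ \ \forall v\}\ \subset\ \mathcal R\ \subset\ \{R_v\ge(\lambda_v-1)/4\ \ \forall v\}.
\]
In particular, one binary linear scheme achieves
\begin{equation}\label{eq:main}
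R_v\le128R_v^*+16\log K+68\qquad\text{for all }v.
\end{equation}
\item[(b)] If $K\ge4$, one binary linear scheme achieves $R_v\le C(\log\log K)(R_v^*+1)$ for all $v$, where $C$ is an absolute constant.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Lemma~\ref{lem:low} with $\cN=[N]$ and $t=t_0$ gives the outer bound, that is,
\begin{equation}\label{eq:lamR}
\lambda_v\le4R_v^*+1.
\end{equation}
For $M\ge1$, the inner bound is Lemma~\ref{lem:rate} with $m=\lfloor M\rfloor$. For any $M$, each transmitter can also send each file requested below it once, which gives
\begin{equation}\label{eq:plain}
R_v\le\sum_n\min\{K_vp_n,1\}\le t_0\lambda_v.
\end{equation}
This covers $M<1$, where $t_0=16$. The inner bound and \eqref{eq:lamR} give \eqref{eq:main}. Part (b) is proved in Appendix~\ref{app:up}.
\end{IEEEproof}

The additive term in \eqref{eq:main} has the smallest possible order.

\begin{theorem}\label{thm:add}
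For all integers $L\ge2$ and $A\ge1$, there are a tree with $L+1$ layers and $\log K\le6AL^{L+2}$, a popularity and a user cache size for which every scheme has a transmitter $v$ with
\[
R_v\ge\frac L{88}(R_v^*+A).
\]
\end{theorem}

\begin{IEEEproof}[Sketch of proof]
We use $L$ classes of files with rapidly decreasing popularity. In a large tree, some small subtrees receive far more requests for a rare class than they do on average. We select $L$ request vectors in which such subtrees are nested. If all rates are small, each of these vectors removes almost one file of entropy from the cache of a suitable user. This is impossible when $M=L/2$. Appendix~\ref{app:add} gives the full proof.
\end{IEEEproof}

For a constant $c\ge1$, fix $L\ge88c$ and let $A$ grow. Theorem~\ref{thm:add} then gives arbitrarily large networks on which every scheme has some $R_v\ge cR_v^*+\epsilon_c\log K$, where $\epsilon_c>0$ depends only on $c$. Taking $A=1$ instead gives $L=\Omega(\log\log K/\log\log\log K)$. Thus Theorem~\ref{thm:main}(b) is tight up to a factor $O(\log\log\log K)$.

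\begin{remark}[Performance comparison with \cite{KNMD,Zhang}]
The guarantees in \cite{KNMD,Zhang} concern two symmetric layers, worst-case requests, and caches at both helpers and users. Theorem~\ref{thm:main} allows any tree and any popularity, but no helper caches. It therefore does not contain those results or sharpen their constants. Theorem~\ref{thm:help} below shows that the restriction on helper caches cannot be dropped.
\end{remark}

\section{Comparison with other placements}

\subsection{Placement without coding across files}\label{sec:unc}

Call a placement \emph{file-wise} if $Z_k=(Z_k^1,\dots,Z_k^N)$, where $Z_k^n$ depends on $W_n$ only. This includes every uncoded placement and every placement that encodes each file separately. The delivery is unrestricted.

\begin{theorem}\label{thm:unc}
Consider user caches and no helper caches.
\begin{enumerate}
\item[(a)] For all integers $L\ge2$ and $A\ge1$, there are a tree with $L$ layers and $K=8A(4L)^L$ users, a popularity and a cache size for which every scheme with file-wise placement has a transmitter $v$ with
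\[
R_v\ge\frac L{200}(R_v^*+A).
\]
\item[(b)] For every tree with $K\ge4$, every popularity and every cache size, some uncoded placement achieves $R_v\le C\frac{\log K}{\log\log K}(R_v^*+1)$ for all $v$, where $C$ is an absolute constant.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:unc}. Fix $\epsilon\in(0,1)$ and take $A=\lceil(8(4L)^L)^{1/\epsilon}\rceil$ in part (a). Then $A\ge K^{1-\epsilon}$ and $L=\Omega(\log K/\log\log K)$. For large $L$, the scheme in \eqref{eq:main} has $R_v\le128(R_v^*+A)$ on all links of this network. So every file-wise placement is worse than it, on some link, by a factor $\Omega(\log K/\log\log K)$.

\begin{remark}[Zipf popularity]\label{rem:zipf}
The separation does not need a contrived popularity. Take the complete $4$-ary tree with $2L$ layers, $N=4^L$ files with $p_n\propto n^{-2}$, and $M=L\ge4$. Appendix~\ref{app:unc} shows that every file-wise placement is worse than the scheme in \eqref{eq:main}, on some link, by a factor $\Omega(\sqrt{\log K})$.
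\end{remark}

\subsection{Placement at helpers}\label{sec:help}

Suppose now that the users have no caches, and that each helper of height $1$ stores $MF$ bits, which it may use to form its message. We define $R_v^*$ as before, within this model.

\begin{theorem}\label{thm:help}
For all integers $L\ge4$ and $A\ge1$, there are a tree with $L+1$ layers and $K=AL^{3L+2}$ users, a popularity and a helper cache size for which every scheme has a transmitter $v$ with
\[
R_v\ge\frac L{208}(R_v^*+A).
\]
\end{theorem}

The proof is in Appendix~\ref{app:help}. With $A=\lceil L^{(3L+2)/\epsilon}\rceil$, we again have $A\ge K^{1-\epsilon}$ and $L=\Omega(\log K/\log\log K)$. This time the bound holds for coded placement too. With helper caches and arbitrary popularity, the multiplicative factor in any guarantee of the kind in \cite{KNMD,Zhang} must therefore grow at least linearly with the number of layers.

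\section{Conclusions}

For trees with equal user caches, no helper caches and i.i.d.\ requests, one coded placement brings all links within a constant factor and an additive $O(\log K)$ of their separate optima. In the worst case, the additive order cannot be improved, and the constant factor is lost if the placement is file-wise or if the caches sit at the helpers. Three questions remain open: the factor $\log\log\log K$ between Theorems~\ref{thm:main}(b) and~\ref{thm:add}, the smallest file size that superposition needs, and the shape of the rate region when both helpers and users have caches.

\appendices

\section{Upper Bounds on the Rates}\label{app:up}

\subsection{Proof of Lemma~\ref{lem:rate}}

\subsubsection{Requests sent uncoded}
The assignment rule is a parking process on a binary tree, as studied in \cite{ACCH}. An elementary bound is enough here. Let $I_B$ be the number of requests that enter block $B$, and let $O_B$ be the number that it passes on. If $B'$ and $B''$ are the halves of $B$, then
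\[
O_B=(O_{B'}+O_{B''}+I_B-4)^+,
\]
where the first two terms are absent for a $0$-block. Thus $O_B$ is nondecreasing in all the entry counts.

We first replace these counts by independent ones. Reveal the level at which user $k$ enters from the top down. Given $d_k\le\nu_{h+1}$, the probability that $d_k>\nu_h$ is
\[
\frac{\tau(\nu_h)-\tau(\nu_{h+1})}{1-\tau(\nu_{h+1})}\le\tau(\nu_h)\le2^{-h}.
\]
So the requests can be coupled with independent Bernoulli variables $\xi_{k,h}$ of mean $2^{-h}$, such that user $k$ enters an $h$-block only if $\xi_{k,h}=1$. For an upper bound we may take $I_B=\sum_{k\in B}\xi_{k,h}$ for each $h$-block $B$.

Now $O_{B'}$, $O_{B''}$ and $I_B$ are independent, and $\EE2^{I_B}\le(1+2^{-h})^{2^h}\le e$. Since $2^{z^+}\le1+2^z$, induction on $h$ gives
\[
\EE2^{O_B}\le1+2^{-4}\cdot2\cdot2\cdot e<2.
\]
By Jensen's inequality, the $J$-block leaves at most one request on average. The expected number of requests beyond $\nu_{J+1}$ is at most $K2^{-J-1}\le1/2$. Hence the uncoded files add at most $3/2$ to any rate.

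\subsubsection{Coded messages}
Fix $v$. Put $u=K_v$ and $t=16m$, and let $n^*$ be as in \eqref{eq:split}. Let $g$ be the largest integer in $[0,J+1]$ with $2^{-g}\ge\tau(n^*)$, and choose $n_v=\nu_g$. Then $n_v\le n^*$. Both $n^*$ and $g$ are nondecreasing in $u$, so the thresholds do not increase from parent to child.

A virtual cache of reach greater than $\nu_g$ belongs to an $h$-block with $h\ge g$. If $g=J+1$, there is none. Otherwise $2^{-g}<2\tau(n^*)$. The interval $\cU_v$ meets at most $u2^{-h}+2$ of the $h$-blocks, so the number of such virtual caches in $\cA(v)$ is at most
\[
4\sum_{h=g}^J(u2^{-h}+2)\le16u\tau(n^*)+8(J+1).
\]
Lemma~\ref{lem:sup}, \eqref{eq:split} and $J\le\log K+1$ now give
\[
R_v\le\frac{2n^*}m+2+32u\tau(n^*)+16(J+1)+\frac32\le32\Lambda_{16m}(u)+16\log K+36.
\]

\subsection{Proof of Theorem~\ref{thm:main}(b)}

Let $G=\lceil\log\log K\rceil+1$. By \eqref{eq:lamR}, it suffices to achieve $R_v=O(G(\lambda_v+1))$. If $M<G$, then $t_0\le16G$ and \eqref{eq:plain} does so. Otherwise, divide the memory into $G$ parts of size $m=\lfloor M/G\rfloor$, and note that $t_0\le16M\le32Gm$.

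Put $e_j=t_0(2^j-1)$. For $0\le j\le G-2$, part $j$ serves the requests in $(e_j,e_{j+1}]$. It applies Lemma~\ref{lem:sup} with one private virtual cache per user, and with all reaches and thresholds equal to $e_{j+1}$. Part $G-1$ serves the requests beyond $e_{G-1}$. It runs the dyadic scheme, with the assignment and the uncoded transmissions restricted to those requests.

Let $n_v^*$ be the number of files with $K_vp_n\ge1/t_0$. In part $j$, transmitter $v$ uses the individual mode if $n_v^*\le e_j$. These transmitters are closed under taking descendants. All the parts in which $v$ uses this mode cost one symbol per request, and only for files beyond $n_v^*$. Their total rate is at most $K_v\tau(n_v^*)\le\lambda_v$.

For each other part $j$, we have $e_j<n_v^*\le t_0\lambda_v$, and hence $2^j<\lambda_v+1$. If $j\le G-2$, its rate is $2\lceil e_{j+1}/m\rceil=O(G2^j)$, and these rates sum to $O(G(\lambda_v+1))$. If $j=G-1$, then $\log K\le2^{G-1}<\lambda_v+1$. Since also $\Lambda_{16m}(K_v)\le2G\lambda_v$, Lemma~\ref{lem:rate} bounds the rate of this part by $O(G(\lambda_v+1))$.

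\section{Lower Bound on the Rate of One Link}\label{app:low}

We prove Lemma~\ref{lem:low} by a cut-set argument. The thinning and symmetrization follow the approach of \cite{NM17,ZLW}. Put $u=K_v$, $q_n=\min\{p_n,1/(tu)\}$ and $\lambda=u\sum_{n\in\cN}q_n$. We must show that $R_v\ge(\lambda-1)/4$.

Draw $t$ independent lists of $u$ i.i.d.\ requests. Mark each request for a file $n\in\cN$ independently with probability $q_n/p_n$, and move the marked requests to the front of their list. Choose one uniformly random ordering of $\cU_v$, independent of the lists, and hand out every list in that order. Give the other users independent requests. Each of the $t$ resulting request vectors has the original distribution.

Let $S$ consist of the first $s=\min\{u,\lceil\lambda\rceil+1\}$ users in the ordering. It is a uniformly random $s$-subset of $\cU_v$. The number $B$ of marked requests in a list is binomial with mean $\lambda$, and $(B-s)^+$ of them fall outside $S$. This number is zero if $s=u$. Otherwise,
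\[
\EE(B-s)^+\le\frac{\EE B^2}{4s}\le\frac{\lambda(\lambda+1)}{4s}\le\frac\lambda4.
\]
Since $tuq_n\le1$, the expected number of distinct marked files in all lists is
\[
\sum_{n\in\cN}\big(1-(1-q_n)^{tu}\big)\ge(1-e^{-1})t\lambda.
\]
So the users in $S$ request, on average, at least $(1-e^{-1}-\frac14)t\lambda\ge3t\lambda/8$ distinct files of $\cN$.

These files are determined by the caches of $S$ and the $t$ messages of $v$. Taking entropies conditioned on $W_{[N]\setminus\cN}$, and then averaging, gives
\[
\frac{3t\lambda}8\le tR_v+s\mu\le tR_v+\frac{t(\lambda+2)}8,
\]
which is the claim.

\section{Necessity of the Additive Term}\label{app:add}

\subsection{The network}

Put $s_j=AL^j$ for $j\in[L]$, $s=s_L$ and $b=s^{L+1}(4L^2)^s$. Every $s_j$ divides $b$. Take the complete $b$-ary tree of height $L+1$, and let $M=L/2$. From $\log s\le s$ and $\log(4L^2)\le2L$,
\[
\log K\le(L+1)(3L+1)s\le6AL^{L+2}.
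\]
Class $\cN_j$ has $2s_j$ equally popular files. Its total probability is $\pi_j=s_j/(L^2b^j)$ for $2\le j\le L$. Class $\cN_1$ takes the remaining probability $\pi_1\ge1/2\ge s_1/(L^2b)$.

Let $v$ have height $j+1$, where $j\in[L]$. The first $j$ classes contain at most $4s_j$ files. The later classes have total probability at most $2s_j/(Lb^{j+1})$. By \eqref{eq:prefix}, $R_v^*\le10s_j/L$, and hence $R_v^*+A\le11s_j/L$.

Given a scheme, let $\delta$ be the maximum of $R_v/s_j$ over all $j\in[L]$ and all $v$ of height $j+1$. To prove Theorem~\ref{thm:add}, it suffices to show that $\delta\ge1/8$.

We may assume that $R_{\sigma v}(\sigma d)=R_v(d)$ for every automorphism $\sigma$ of the rooted tree, where $(\sigma d)_{\sigma k}=d_k$. Indeed, give each file one segment for each automorphism, and run the correspondingly relabeled scheme on that segment. This preserves $M$ and does not increase $\delta$.

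Fix a subtree $\cT$ in which the root keeps one child, and each kept node of height $j\in[L]$ keeps $s_j$ children. Let $\cT_j$ be its set of nodes of height $j$. For $j\in[L]$, let $\bar r_j(d)$ be the average of $R_v(d)$ over $v\in\cT_{j+1}$. Define
\[
\omega_i(d)=\frac{\bar r_i(d)}{s_i}+\sum_{j=i}^{L-1}\frac{\bar r_j(d)}{s_{j+1}},\qquad i\in[L].
\]
Since $\EE\bar r_j(d)\le\delta s_j$ and $s_{j+1}=Ls_j$, we have $\EE\omega_i(d)\le2\delta$.

\subsection{Choice of the request vectors}

\begin{lemma}\label{lem:plant}
Let $i\in[L]$, and choose a user $k(x)$ in the full subtree of each $x\in\cT_{i-1}$. There is a request vector $d$ with $\omega_i(d)\le4\delta$ such that, for each $w\in\cT_i$, the $s_i$ chosen users below $w$ request distinct files of $\cN_i$.
\end{lemma}

\begin{IEEEproof}
Call a node $w$ of height $i$ \emph{crowded} if some $s_i$ users, lying in the subtrees of distinct children of $w$, request distinct files of $\cN_i$.

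Divide the children of $w$ into $s_i$ equal groups, each containing $b^i/s_i$ users in its subtrees. Inspect the groups in turn, and try to select from each a request for a file of $\cN_i$ that has not been selected before. At least half of the class is always available, and $b^i\pi_i\ge s_i/L^2$. So each attempt succeeds with conditional probability at least
\[
1-\exp\Big(-\frac1{2L^2}\Big)\ge\frac1{4L^2}.
\]
Thus the nodes of height $i$ are crowded independently, each with probability at least $(4L^2)^{-s}$.

For each $v\in\cT_{i+1}$, divide its $b$ children into as many equal groups as $v$ has children in $\cT$. A group has at least $b/s$ members, so it lacks a crowded node with probability at most $\exp(-s^L)$. There are $|\cT_i|\le s^L$ groups in all. Hence, with probability at least $1/2$, every group contains a crowded node. Since $\EE\omega_i\le2\delta$, some $d$ in this event has $\omega_i(d)\le4\delta$.

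The tree is complete, so an automorphism that fixes all nodes of height greater than $i$ can move one crowded node from each group onto $\cT_i$. It can also move the users that witness crowding onto the chosen users. The value $\omega_i$ involves only nodes of height greater than $i$, so it is unchanged.
\end{IEEEproof}

\subsection{Entropy of the caches}

We construct request vectors $d^1,\dots,d^L$, and a representative user $k(x)$ for each node $x$ of $\cT$ other than the root. Let $X_v^i$ be the message of $v$ under $d^i$, and let $W^{(j)}$ denote all the files of the first $j$ classes. For $x\in\cT_j$ with parent $v$, put
\[
\beta(x)=\frac1FH\big(Z_{k(x)}\mid X_v^1,\dots,X_v^j,W^{(j)}\big),
\]
and let $\beta_j$ be the average of $\beta(x)$ over $\cT_j$. A user represents itself, so $\beta_0\le M$.

Suppose that the representatives of $\cT_{j-1}$ have been chosen. Obtain $d^j$ by applying Lemma~\ref{lem:plant} to them. Fix $w\in\cT_j$ with parent $v$. Let $S$ be the set of the $s_j$ representatives of its children in $\cT$, and let
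\[
Y=\big(X_w^1,\dots,X_w^{j-1},X_v^j,W^{(j-1)}\big).
\]
For $k=k(x)\in S$, the file $W_{d_k^j}$ is determined by $(Z_k,Y)$. The pair $(Y,W_{d_k^j})$ is determined by $(X_v^1,\dots,X_v^j,W^{(j)})$, because $w$ has no cache. Therefore
\begin{equation}\label{eq:drop}
H\big(Z_k\mid X_v^1,\dots,X_v^j,W^{(j)}\big)\le H(Z_k\mid Y)-H(W_{d_k^j}\mid Y)\le F\beta(x)-H(W_{d_k^j}\mid Y).
\end{equation}
The files requested by $S$ are distinct and independent of $W^{(j-1)}$, so
\[
\sum_{k\in S}H(W_{d_k^j}\mid Y)\ge F\Big(s_j-R_v(d^j)-\sum_{i<j}R_w(d^i)\Big).
\]
Let $k(w)$ be a user in $S$ that minimizes the left side of \eqref{eq:drop}. Averaging over $S$ and then over $w$ gives
\[
\beta_j\le\beta_{j-1}-1+\frac1{s_j}\Big(\bar r_j(d^j)+\sum_{i<j}\bar r_{j-1}(d^i)\Big).
\]
We sum over $j\in[L]$ and obtain
\[
0\le\beta_L\le M-L+\sum_{i=1}^L\omega_i(d^i)\le-\frac L2+4\delta L.
\]
Hence $\delta\ge1/8$, which proves Theorem~\ref{thm:add}.

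\section{Gap of File-wise Placement}\label{app:unc}

\subsection{Proof of Theorem~\ref{thm:unc}(a)}

Each node of height $1$ has $32AL$ users, and each higher node has $4L$ children. A node of height $j\in[L]$ thus has $u_j=8A(4L)^j$ users below it. Let $M=L$.

Class $\cN_j$ has $N_j=8AL2^j$ files. For $j\ge2$, each of them has popularity $1/u_j$. The files of $\cN_1$ share the remaining probability equally. Since $\sum_jN_j/u_j=\sum_jL(2L)^{-j}<1$, each of these has popularity at least $1/u_1$. For $v$ of height $j$, \eqref{eq:prefix} applied to the first $j$ classes gives
\[
R_v^*+A\le\frac{2N_j}L+N_j\sum_{i\ge1}(2L)^{-i}+\frac{N_j}{16L}\le\frac{49N_j}{16L}.
\]

Under a file-wise placement, the parts of $Z_k$ that belong to different classes are independent. Hence
\begin{equation}\label{eq:add}
\sum_jH(Z_k\mid W_{[N]\setminus\cN_j})\le H(Z_k)\le LF.
\end{equation}
For some $j$, the $j$th term has average at most $F$ over all users. It then has average at most $F$ over $\cU_v$ for some $v$ of height $j$. Lemma~\ref{lem:low} with $\cN=\cN_j$ and $t=8$ gives
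\[
R_v\ge\frac14\Big(\frac{N_j}8-1\Big)\ge\frac{N_j}{64}\ge\frac L{196}(R_v^*+A).
\]

\subsection{Proof of Theorem~\ref{thm:unc}(b)}

For $M<1$, use \eqref{eq:plain}. For $M\ge1$, we group the files as in \cite{NM17}, with a larger popularity ratio. Let $T=\lceil\sqrt{\log K}\rceil$ and $G=\lceil\log K/\log T\rceil+1$. Group $0$ contains the files with $t_0p_n\ge1$. For $1\le g<G$, group $g$ contains those with $T^{-g}\le t_0p_n<T^{-g+1}$. Each group runs the scheme of Section~\ref{sec:B} with memory $M/G$. The remaining files have $Kp_n<1/t_0$ and are sent uncoded.

Fix $v$. If all files of a group have $K_vp_n\ge1/t_0$, then by \eqref{eq:B} the group costs at most $G/M\le16G/t_0$ per file. Every other file, cached or not, has $K_vp_n<T/t_0$. It costs at most $K_vp_n\le T\min\{K_vp_n,1/t_0\}$ on average. Thus $R_v\le\max\{16G,T\}\lambda_v$, and \eqref{eq:lamR} completes the proof.

\subsection{Proof of Remark~\ref{rem:zipf}}

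Here $K=16^L$ and $n^{-2}/2\le p_n\le n^{-2}$. Apply \eqref{eq:add} to the $L$ classes $\cN_j=(2^{j-1},2^j]$ with $L<j\le2L$. As before, Lemma~\ref{lem:low} applies with $t=8$ to some class $\cN_j$ and some $v$ of height $j$. Since $4^jp_n\ge1/2$ on that class, it gives $R_v\ge(2^{j-4}-1)/4\ge2^{j-7}$.

On the other hand, \eqref{eq:prefix} with $n=\lceil2^j\sqrt L\rceil$ and $\tau(n)\le1/n$ gives $R_v^*\le3\cdot2^j/\sqrt L$. As $\log K=4L$ and $j>L$, the right side of \eqref{eq:main} is $O(2^j/\sqrt L)$.

\section{Gap with Helper Caches}\label{app:help}

We prove Theorem~\ref{thm:help}. Each helper of height $1$ has $u=AL^{L+2}$ users and a cache of size $M=uL/4$. Each higher node has $L^2$ children, so a node of height $j+1$ has $L^{2j}$ caches in its subtree. For $j\in[L]$, class $\cN_j$ has $N_j=uL^{2j}$ equally popular files of total probability $L^{-j}$. One further file takes the remaining probability.

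\subsection{Upper bound on the separate optima}

Let $v$ have height $j+1$, where $j\in[L]$. When only $R_v$ matters, we may let $v$ receive the whole library and let the caches below it receive its whole message. Sending the further file costs $1$. Sending the requests of the classes after $j$ uncoded costs at most $uL^{2j}\cdot2L^{-j-1}=2uL^{j-1}$ on average.

Give memory $M2^{i-j-1}$ to each class $i\le j$. Serve this class in rounds, with at most one request per cache in each round. By \eqref{eq:B}, a round costs at most $8L^{2i-1}2^{j-i}$. The number of rounds is the maximum of $L^{2j}$ binomial variables $B_c$ of mean $uL^{-i}$. By Jensen's inequality,
\[
\EE\max_cB_c\le\ln\sum_c\EE e^{B_c}\le2j\ln L+(e-1)uL^{-i}\le3uL^{-i},
\]
where we used $2j\ln L\le L^2\le uL^{-i}$. The first $j$ classes thus cost at most $24uL^{j-1}\sum_{i\le j}(2/L)^{j-i}\le48uL^{j-1}$. Altogether,
\begin{equation}\label{eq:hup}
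R_v^*+A\le52uL^{j-1}.
\end{equation}

\subsection{Lower bound for a common scheme}

The argument is an entropy chain of the kind used for multilevel diversity coding \cite{RYH} and multi-level popularity \cite{HKD17}. Let $Z_v$ denote all the caches in the subtree of $v$, and let $W^{(j)}$ denote the files of the first $j$ classes. Suppose that $R_v<uL^j/4$ for all $j\in[L]$ and all $v$ of height $j+1$.

Fix such a node $v$, and draw $L^j$ independent request vectors. Each file of $\cN_j$ is requested below $v$ once in expectation, and so at least once with probability at least $1-e^{-1}>1/2$. The requested files are determined by $Z_v$ and the $L^j$ messages of $v$. Averaging over the request vectors gives
\[
I\big(Z_v;W_{\cN_j}\mid W^{(j-1)}\big)\ge F\Big(\frac{N_j}2-L^jR_v\Big)>\frac{FuL^{2j}}4.
\]
Let $\gamma_j$ be the average of $H(Z_v\mid W^{(j)})/(FL^{2j})$ over the nodes of height $j+1$. Then $\gamma_0\le M$. Subadditivity over the children of $v$, together with the last inequality, gives $\gamma_j<\gamma_{j-1}-u/4$. Thus $\gamma_L<M-uL/4=0$, which is impossible.

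So some $v$ of height $j+1$ has $R_v\ge uL^j/4$. By \eqref{eq:hup}, this is at least $\frac L{208}(R_v^*+A)$.

\end{document}
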